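# A Necessary and Sufficient Condition for the CLT for Extreme Correlation Eigenvalues of High-dimensional Random Walks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the $K$ largest eigenvalues of the sample correlation matrix of an $n$-dimensional Gaussian random walk observed $T$ times. Its long-run correlation matrix $\rho$ is unrestricted. For $n=o(T^2)$, we prove that the joint central limit theorem (CLT) holds for every $K$ if and only if $\|\rho\|/\|\rho\|_F\to0$. We bound the Wasserstein error by $\operatorname{Tr}(\rho^3)/\|\rho\|_F^3$ plus a discretization term, and give a matching lower bound once $K$ exceeds an absolute constant. The condition $n=o(T^2)$ is sharp. We then find all limit laws that arise when the CLT fails, and construct a unit root test whose asymptotic level is controlled for every $\rho$.

## 1 Introduction

Principal components of large panels are usually computed from standardized series. When the series are integrated, the leading eigenvalues are of the order of the dimension even if the data contain no factor. Onatski and Wang [10] found the first-order limits behind this effect. Inference requires the fluctuations around these limits, which Zhang, Pan and Gao [13] obtained for sample covariance matrices.

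For sample correlation matrices, the closest result is Theorem 2.1 of Liu and Wang [5]. It is a joint CLT for a Gaussian random walk with $n/T\to c$. The increments are independent linear processes mixed by a matrix that is well conditioned and $m$-dependent with $m=o(\sqrt n)$. Nondegeneracy of the limiting covariance is assumed.

The recent sequel [6] treats general autoregressive roots and noise whose first four moments are Gaussian. It keeps proportional growth and a bounded spectrum. Its Remark 2.2 obtains normality for banded or geometrically decaying correlations, and notes that normality may fail otherwise. Neither paper allows a common factor of diverging strength, however weak.

This article determines how much cross-sectional dependence the CLT of [5] tolerates, and what replaces it beyond that point.

1. The CLT holds for every $K$ exactly when $\|\rho\|/\|\rho\|_F\to0$, and we find its rate (Theorem 2.1). No sparsity, spectral bound, diagonal filter or nondegeneracy assumption is needed.
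2. Proportional growth is replaced by $n=o(T\|\rho\|_F)$. This is sharp for every sequence of correlation matrices (Proposition 2.2).
3. We identify all subsequential limit laws, including those produced by weak and strong factors (Theorem 3.1).
4. We calibrate the unit root test of [5] without estimating $\rho$ (Theorem 4.1).

As in Theorem 2.1 of [5], the innovations are Gaussian and $K$ is fixed. The proofs must deal with three difficulties.

1. *Unordered dependence.* Mixing arguments are unavailable, so every estimate must be expressed through the spectrum of $\rho$.
2. *Necessity.* The eigenvalues involve Wiener chaoses of all even orders, whose cumulants could cancel. We construct one linear combination whose leading term is skewed for every $\rho$.
3. *Unrestricted short-run dynamics.* We assume nothing about cross-spectra. We therefore compare the sample correlation matrix with a Brownian one entry by entry.

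Several ideas come from earlier work. The linear term of the eigenvalues and its variance bound appear in [5]. Iterating Gaussian integration by parts to get two-sided rates is the method of [1, 9] for a fixed chaos, and [7] gives a third-moment criterion for quadratic variations. The rate $1/T$ for the correlation of two independent Gaussian walks is due to [4].

Section 2 contains the CLT, Section 3 the other limit laws, and Section 4 the test. All proofs are in the appendices. We use the following notation.

1. $\|\cdot\|$ is the spectral norm and $\|\cdot\|_F$ the Frobenius norm. For vectors and tensors, $|\cdot|$ is the Hilbert norm. For random elements, $\|\xi\|_p=(\mathbb E|\xi|^p)^{1/p}$.
2. $\lambda_k(A)$ is the $k$-th largest eigenvalue of a positive semidefinite $A$, taken to be zero beyond its dimension.
3. $d_W$ is the Wasserstein-1 distance, and $N$ is a standard normal variable.
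4. The positive constants $c,C$ may depend on $K$ and on the constant $B$ below, but never on $n$, $T$ or $\rho$.

## 2 CLT for extreme eigenvalues under arbitrary cross-sectional dependence

Consider
$$X_t=X_{t-1}+e_t,\qquad e_t=\sum_{k\ge0}\Phi_k\varepsilon_{t-k},\qquad \varepsilon_t\overset{i.i.d.}{\sim}\mathcal N(0,I_{n'}),\tag{1}$$
where $\Phi_k\in\mathbb R^{n\times n'}$, and $n'$ and $X_0$ are arbitrary. Let $\phi_{i,k}$ be the $i$-th row of $\Phi_k$. Our only assumption on the filter concerns one series at a time.

**Assumption 2.1.** For each $i$, the sum $\phi_i=\sum_k\phi_{i,k}$ converges, is nonzero, and satisfies $\sum_k k|\phi_{i,k}|\le B|\phi_i|$.

The long-run correlation matrix has entries $\rho_{ij}=\langle\phi_i,\phi_j\rangle/(|\phi_i||\phi_j|)$. It can be any correlation matrix, singular or not. Put
$$s=\|\rho\|_F,\qquad \kappa=\frac{\operatorname{Tr}(\rho^3)}{s^3},\qquad b=\frac{n}{Ts}.$$
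Since $\operatorname{Tr}\rho=n$ and $s^4\le \operatorname{Tr}\rho\,\operatorname{Tr}(\rho^3)$, we have
$$\sqrt n\le s\le n,\qquad \max\Big\{\frac sn,\ \frac{\|\rho\|^3}{s^3}\Big\}\le\kappa\le\frac{\|\rho\|}{s}\le1.\tag{2}$$
In particular, $n=o(T^2)$ implies $b\to0$.

Let $\hat R$ be the $n\times n$ sample correlation matrix of the demeaned observations $X_1,\dots,X_T$, where $T\ge2$. Write $\hat\lambda_k=\lambda_k(\hat R)$.

### 2.1 Linear approximation of the extreme eigenvalues

For a sequence $z=(z_t)_{t\ge1}$ of independent standard normal variables, define
$$Q(z)=\sum_{t\ge1}\frac{z_t^2}{t^2},\qquad f_{kl}(z)=\frac{z_kz_l}{kl\,Q(z)},\qquad f_k=f_{kk},\qquad \mu_k=\mathbb Ef_k(z).$$
Let $Z_i=(Z_{i,t})_{t\ge1}$, $1\le i\le n$, be centered and jointly Gaussian with $\operatorname{Cov}(Z_{i,t},Z_{j,u})=\rho_{ij}\delta_{tu}$. Set
$$S(\varphi)=\frac1s\sum_{i=1}^n\big(\varphi(Z_i)-\mathbb E\varphi(z)\big),\qquad \mathbf S=[S(f_{kl})]_{k,l\ge1},\qquad \Lambda=\operatorname{diag}(\mu_1,\mu_2,\dots).$$
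Let $\Sigma$ be the covariance matrix of $(S(f_1),\dots,S(f_K))'$, and put
$$Y_k=\frac{\hat\lambda_k-n\mu_k}{s},\qquad Y=(Y_1,\dots,Y_K)'.$$

**Proposition 2.1.** *Under Assumption 2.1, the $Z_i$ can be coupled with the data so that the following hold, with $\mathcal R=n\Lambda+s\mathbf S$.*

1. $\mathbb E\sum_k(\hat\lambda_k-\lambda_k(\mathcal R))^2\le Cn^2/T^2$.
2. *For $k\le K$, $\|Y_k\|_2\le1+Cb$ and $\mathbb E|Y_k-S(f_k)|\le C(s/n+b)$.*
3. $\mathbb EY_1\ge cs/n-Cb$.
4. $cI_K\preceq\Sigma\preceq I_K$.

### 2.2 The CLT and its rate

Define
$$\Delta_K=\sup_{|a|=1}d_W\big(a'\Sigma^{-1/2}Y,\ N\big).$$

**Theorem 2.1.** *There is an absolute constant $K_0$ such that the following hold under Assumption 2.1.*

1. *For all $K,n,T$ and $\rho$, we have $\Delta_K\le C(\kappa+b)$.*
2. *For $K\ge K_0$ and all $n,T$ and $\rho$, we have $\Delta_K\ge c\kappa-Cb$.*
3. *Suppose that $b\to0$, as is the case when $n=o(T^2)$. Then*
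$$\Sigma^{-1/2}Y\overset{d}{\longrightarrow}\mathcal N(0,I_K)\tag{3}$$
*holds for every fixed $K$ if and only if*
$$\|\rho\|/\|\rho\|_F\longrightarrow0.\tag{4}$$
*Convergence (3) for a single $K\ge K_0$ already implies (4).*

The condition $b\to0$ cannot be relaxed, even for an MA(1) filter.

**Proposition 2.2.** *Let $e_t=\rho^{1/2}(2\varepsilon_t-\varepsilon_{t-1})$, for any sequence of correlation matrices $\rho$. If $T\to\infty$ and $\limsup b>0$, then $Y_1/\Sigma_{11}^{1/2}$ does not converge in law to $N$.*

**Remark 2.1.**

a. In [5], $\Phi_k=\Gamma\Psi_k$ with $\Psi_k$ diagonal. The filter assumption there implies Assumption 2.1 for every $\Gamma$ without a zero row. The matrix called $A_n$ in [5] equals $s^2\Sigma/n$, so (3) is exactly the conclusion of that paper, and its hypothesis $\liminf\lambda_{\min}(A_n)>0$ always holds.

b. Either cross-sectional assumption of [5] suffices without the other. A well-conditioned $\Gamma$ gives $\|\rho\|=O(1)$, while $m$-dependence gives $\|\rho\|\le2m+1=o(s)$. Under all the assumptions of [5], we obtain $\Delta_K=O(n^{-1/2})$.

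c. If $K\ge K_0$ and $b=o(\kappa)$, then $\Delta_K$ is exactly of order $\kappa$. We have not computed $K_0$. For smaller $K$, we prove necessity only under the additional conditions of Corollary 3.1.

### Outline of the proof of Theorem 2.1

Proposition 2.1 replaces each linear combination of the $Y_k$ by a sum $S(\varphi)$ with $\varphi$ even. Two integrations by parts express the error in Stein's equation through the vectors $V_i=\sum_j\rho_{ij}\nabla\varphi(Z_j)$. The main estimate is $\sum_i\|V_i\|_6^2\le C\operatorname{Tr}(\rho^3)$, which gives the upper bound.

For the lower bound we take $\varphi=(2z_{m+1}^2-z_{m+2}^2-z_{m+3}^2)/Q$. For a large fixed $m$, the denominator is nearly independent of the numerator. Jensen's inequality then bounds $\mathbb ES(\varphi)^3$ below by a multiple of $\kappa$.

## 3 Limit laws of the extreme eigenvalues beyond the CLT

Let $\theta_1\ge\dots\ge\theta_n$ be the eigenvalues of $\rho$, with orthonormal eigenvectors $(v_{ij})_{i\le n}$. Put $h_{ij}=\sqrt{\theta_j}\,v_{ij}$, and $h_{ij}=0$ for $j>n$. Then $h_i=(h_{ij})_j\in\ell^2$ satisfies $\langle h_i,h_l\rangle=\rho_{il}$. In law,
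$$Z_{i,t}=\sum_jh_{ij}g_{jt},$$
where $g=(g_{jt})_{j,t\ge1}$ is an array of independent standard normal variables.

Let $I_q$ be the $q$-th multiple Wiener integral with respect to $g$. Let $c_q(\varphi)\in(\ell^2)^{\otimes q}$ be the symmetric $q$-th chaos kernel of $\varphi(z)$. If $\varphi$ is square integrable and even, meaning $\varphi(-z)=\varphi(z)$, then
$$S(\varphi)=\sum_{q=2,4,\dots}I_q\big(\tau_{q,n}\otimes c_q(\varphi)\big),\qquad \tau_{q,n}=\frac1s\sum_{i=1}^nh_i^{\otimes q}.\tag{5}$$
Here $|\tau_{q,n}|^2=s^{-2}\sum_{i,j}\rho_{ij}^q\le1$, with equality for $q=2$.

**Assumption 3.1.** The ratio $s/n$ tends to some $\beta\in[0,1]$. For each even $q\ge2$, the tensor $\tau_{q,n}$ converges entrywise to some $\tau_q$, and $|\tau_{q,n}|^2\to|\tau_q|^2+\gamma_q$ for some $\gamma_q\geq 0$.

By a diagonal argument and Fatou's lemma, every sequence of correlation matrices has a subsequence satisfying this assumption. The next theorem therefore describes all limit laws.

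Let $G=[G_{kl}]$ be a centered Gaussian array, independent of $g$, with
$$\operatorname{Cov}(G_{kl},G_{k'l'})=\sum_q\gamma_q\,q!\,\langle c_q(f_{kl}),c_q(f_{k'l'})\rangle.$$
Define the random operator $\mathcal S$ by $\mathcal S_{kl}=G_{kl}+\sum_qI_q(\tau_q\otimes c_q(f_{kl}))$.

**Theorem 3.1.** *Under Assumptions 2.1 and 3.1, if $b\to0$, then jointly for $k\le K$,*
$$Y_k\overset d\longrightarrow\begin{cases}\mathcal S_{kk},&\beta=0,\\ \beta^{-1}\big(\lambda_k(\Lambda+\beta\mathcal S)-\mu_k\big),&\beta>0.\end{cases}$$

The limit simplifies when the dependence is not concentrated on a few series. It then has the form known for Gaussian quadratic forms [12]. Put $a_{kt}=\mathbb E[f_k(\delta_{kt}-f_t)]$.

**Corollary 3.1.** *Suppose that Assumption 2.1 holds and $b\to0$.*

1. *Assume $\max_i\sum_j\rho_{ij}^2=o(s)$. Under Assumption 3.1, with $\vartheta_j=\lim\theta_j/s$,*
$$Y_k\overset d\longrightarrow G_{kk}+\sum_{j,t\ge1}\vartheta_ja_{kt}(g_{jt}^2-1).$$
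*With or without Assumption 3.1, for any one fixed $k$, $Y_k/\Sigma_{kk}^{1/2}\to N$ in law if and only if (4) holds.*
2. *Assume instead $\max_i\sum_j\rho_{ij}^2=O(s^2/n)$. Then $Y_1/\Sigma_{11}^{1/2}\to N$ in law if and only if (4) holds.*

**Remark 3.1.**

a. If all off-diagonal correlations equal $r_n\ge0$, the CLT for $\hat\lambda_1$ holds exactly when $r_n=o(n^{-1/2})$.

b. If $\rho_{ij}=(1+|i-j|)^{-\alpha}$ with $\alpha>0$, it holds exactly when $\alpha\ge1/2$.

c. Chaoses of higher order do occur in Theorem 3.1. Suppose that $\lfloor\sqrt n\rfloor$ series coincide and the others are independent. Then $\sqrt2\,Y_k$ converges to the sum of $f_k(z)-\mu_k$ and an independent centered normal variable of the same variance.

## 4 Application to unit root testing

The null law of $\hat\lambda_1$ depends on $\rho$, but by Proposition 2.1 it hardly depends on $T$. This suggests subsampling, which Choi and Chue [3] used for panels of fixed dimension.

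Take $m$ disjoint consecutive blocks of length $\ell=\lfloor T/m\rfloor$. Let $\hat\lambda^{(1)},\dots,\hat\lambda^{(m)}$ be the largest eigenvalues of their sample correlation matrices. Let $\bar\lambda$ be their mean. For $\alpha\in(0,1)$, let $\hat q_\alpha$ be the $\lceil\alpha m\rceil$-th smallest of them. We reject model (1) when
$$\hat\lambda_1-n\mu_1<\hat q_\alpha-\bar\lambda.\tag{6}$$

**Theorem 4.1.** *Let $n\to\infty$, $m\to\infty$ and $\sqrt n/\ell\to0$. Such an $m$ exists whenever $n=o(T^2)$.*

1. *Under (1) and Assumption 2.1, the probability of (6) has upper limit at most $\alpha$, for every sequence $\rho$. It tends to $\alpha$ if $s=o(n)$.*
2. *Suppose instead that $X_t$ is Gaussian with constant mean, and that the covariance matrix of $(X_1',\dots,X_T')'$ has its spectrum in a fixed interval $[c_0,C_0]\subset(0,\infty)$. Then the probability of (6) tends to one.*

## Appendix A Basic settings

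We write $\nabla$ for the Malliavin derivative in $z$, and $D$ for the derivative in $g$. A functional is called smooth if it and all its derivatives have moments of every order. We use the following standard facts about a standard Gaussian family $\omega$.

* **Hypercontractivity** [8]. For polynomials of degree at most two in $\omega$, and for Gaussian vectors in a Hilbert space, $\|\cdot\|_p\le C_p\|\cdot\|_2$.
* **Poincaré inequality** [11]. For smooth Hilbert-valued $V$ and $p\ge2$, $\|V-\mathbb EV\|_p\le C_p\|DV\|_p$.
* **Covariance formula** [8, Chapter 2]. For $F_1,F_2$ that are square integrable together with their first derivatives, and an independent copy $\omega'$,
$$\operatorname{Cov}(F_1,F_2)=\int_0^1\mathbb E\big\langle DF_1(\omega),DF_2(r\omega+\sqrt{1-r^2}\,\omega')\big\rangle\,dr.\tag{A.1}$$
* **Stein's bound** [2, Lemma 2.4]. The distance $d_W(F,N)$ is at most the supremum of $|\mathbb E[F\zeta(F)-\zeta'(F)]|$ over $\zeta\in C^2$ with $\zeta,\zeta'$ bounded and $|\zeta''|\le2$.
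* **Theorems of Nualart–Peccati and Peccati–Tudor** [8, Theorems 5.2.7 and 6.2.3]. A finite vector of multiple integrals of fixed orders is asymptotically Gaussian if its covariance matrix converges and each kernel $u$ of order $q$ satisfies $|u\otimes_ru|\to0$ for $1\le r<q$.

For every $J$, we have $Q\ge J^{-2}\sum_{t\le J}z_t^2$. Hence $1/Q$ has moments of every order, and each $f_{kl}$ is smooth. Also $\sum_kf_k=\sum_{k,l}f_{kl}^2=1$, and $\mathbb Ef_{kl}=0$ for $k\ne l$ by symmetry. Writing $1/Q=\int_0^\infty e^{-uQ}du$ gives
$$\mu_k=\int_0^\infty\frac{\mathbb Ee^{-uQ}}{k^2+2u}\,du,\tag{A.2}$$
so $\mu_1>\mu_2>\cdots>0$.

Let $\Pi_2$ be the projection on the second chaos. By (5) and orthogonality, every even $\varphi$ satisfies
$$\|\Pi_2\varphi\|_2^2\le\operatorname{Var}S(\varphi)\le\operatorname{Var}\varphi(z).\tag{A.3}$$
In particular, $\mathbb E\|\mathbf S\|_F^2\le1$.

## Appendix B Proofs for Section 2

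### B.1 Proof of Proposition 2.1

*Part 1.* By scale invariance, assume $|\phi_i|=1$. Realize $\varepsilon_t=\mathbf W(t)-\mathbf W(t-1)$ for $t\geq 1$, where $\mathbf W$ is a standard Brownian motion independent of $(\varepsilon_t)_{t\le0}$. Put $W_i(u)=T^{-1/2}\phi_i\mathbf W(Tu)$ for $u\in[0,1]$. The Beveridge–Nelson decomposition reads
$$X_{i,t}=X_{i,0}-\eta_{i,0}+\sqrt T\,W_i(t/T)+\eta_{i,t},\qquad \eta_{i,t}=-\sum_{k\ge0}\phi^*_{i,k}\varepsilon_{t-k},$$
where $\phi^*_{i,k}=\sum_{l>k}\phi_{i,l}$ and $\sum_k|\phi^*_{i,k}|\le B$.

In $L^2[0,1]$, define
$$x_i(u)=T^{-1/2}(X_{i,\lceil Tu\rceil}-\bar X_i),\qquad y_i=W_i-\int_0^1W_i,$$
where $\bar X_i$ is the sample mean. Then $x_i-y_i=r_i-\int_0^1r_i$, with
$$r_i(u)=\big[W_i(\lceil Tu\rceil/T)-W_i(u)\big]+T^{-1/2}\eta_{i,\lceil Tu\rceil}.$$
For all $u,u'$ and all deterministic $w\in L^2[0,1]$,
$$\mathbb E|r_j|^2\le\frac CT,\qquad |\operatorname{Cov}(W_i(u'),r_j(u))|\le\frac{1+B}T,\qquad \mathbb E\langle w,r_j\rangle^2\le\frac{C|w|^2}{T^2}.\tag{B.1}$$
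The first bound is immediate. The second uses $|\operatorname{Cov}(W_i(u'),\varepsilon_t)|\le T^{-1/2}$.

For the third bound, the bracketed term is independent across the $T$ grid intervals and has pointwise variance at most $1/T$. It therefore contributes at most $|w|^2/T^2$. The other term gives $T^{-1/2}\sum_tw_t\eta_{j,t}$, where $w_t$ is the integral of $w$ over the $t$-th interval. Its variance is at most $T^{-1}B^2\sum_tw_t^2\le B^2|w|^2/T^2$.

By (B.1), $|\mathbb E\langle y_i,r_j\rangle|\le C/T$. If $(y_i^*,r_j^*)$ is an independent copy of $(y_i,r_j)$, Isserlis' formula gives
$$\operatorname{Var}\langle y_i,r_j\rangle=\mathbb E\langle y_i,r_j^*\rangle^2+\mathbb E[\langle y_i,r_j^*\rangle\langle y_i^*,r_j\rangle]\le2\,\mathbb E\langle y_i,r_j^*\rangle^2\le C/T^2.$$
Put $E_{ij}=\langle x_i,x_j\rangle-\langle y_i,y_j\rangle$. Since $\int y_i=0$,
$$|E_{ij}|\le|\langle y_i,r_j\rangle|+|\langle y_j,r_i\rangle|+|r_i||r_j|.$$
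Hypercontractivity now gives $\|E_{ij}\|_4\le C/T$.

We have $\hat R_{ij}=\langle x_i,x_j\rangle/(|x_i||x_j|)$. Let $R_{ij}=\langle y_i,y_j\rangle/(|y_i||y_j|)$. A geometric mean lies between its two arguments and $|\hat R_{ij}|\le1$, so
$$|\hat R_{ij}-R_{ij}|=\left|\hat R_{ij}\Big(1-\frac{|x_i||x_j|}{|y_i||y_j|}\Big)+\frac{E_{ij}}{|y_i||y_j|}\right|\le\frac{|E_{ii}|}{|y_i|^2}+\frac{|E_{jj}|}{|y_j|^2}+\frac{|E_{ij}|}{|y_i||y_j|}.$$

Define $Z_{i,k}=-\int_0^1\sqrt2\sin(\pi ku)\,dW_i(u)$. These variables have the required covariances, and
$$y_i(u)=\sum_{k\ge1}(\pi k)^{-1}Z_{i,k}\sqrt2\cos(\pi ku).$$
Thus $|y_i|^2=Q(Z_i)/\pi^2$ has all negative moments. Hölder's inequality yields $\mathbb E\|\hat R-R\|_F^2\le Cn^2/T^2$. The Gram matrix $R$ has the same nonzero eigenvalues as $\sum_i[f_{kl}(Z_i)]_{k,l}=\mathcal R$. The Hoffman–Wielandt inequality proves part 1.

*Part 2.* The first bound follows from part 1, Weyl's inequality and $\mathbb E\|\mathbf S\|_F^2\le1$. For the second, put $\delta=\min_{l\ne k}|\mu_l-\mu_k|>0$. We claim that, whenever $\Lambda+H$ is compact and positive semidefinite,
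$$|\lambda_k(\Lambda+H)-\mu_k-H_{kk}|\le8\|H\|^2/\delta.\tag{B.2}$$
If $\|H\|>\delta/4$, this follows from Weyl's inequality.

Otherwise, let $w$ be a unit eigenvector for $\lambda=\lambda_k(\Lambda+H)$. Let $w_\perp$ be $w$ with its $k$-th coordinate set to zero. Since $|\lambda-\mu_l|\ge3\delta/4$ for $l\ne k$, the eigenvalue equation gives $|w_\perp|\le4\|H\|/(3\delta)\le1/3$. Its $k$-th coordinate reads $(\lambda-\mu_k-H_{kk})w_k=(Hw_\perp)_k$, and (B.2) follows. Now take $H=(s/n)\mathbf S$ and use part 1.

*Part 3.* The operator $A=\mathcal R/n$ is positive semidefinite with trace one. The leading $2\times2$ minor of $\lambda_1(A)I-A$ is nonnegative, and its diagonal entries lie in $[0,1]$. Hence $\lambda_1(A)\ge A_{11}+A_{12}^2$. Taking expectations and using part 1,
$$\mathbb EY_1\ge(s/n)\operatorname{Var}S(f_{12})-Cb.$$
By (A.3), $\operatorname{Var}S(f_{12})\ge(\mathbb E[z_1z_2f_{12}])^2>0$.

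*Part 4.* The upper bound follows from (A.3) and $\sum_kf_k^2\le1$. The function $f_k$ is even in each coordinate, and $z_t\partial_tf_k=2f_k(\delta_{kt}-f_t)$. Integration by parts therefore gives
$$\Pi_2f_k=\sum_ta_{kt}(z_t^2-1).\tag{B.3}$$
For $0\ne w\in\mathbb R^K$, the Cauchy–Schwarz inequality gives
$$\sum_{k,t\le K}a_{kt}w_kw_t=\mathbb E\Big[\sum_{k\le K}w_k^2f_k-\Big(\sum_{k\le K}w_kf_k\Big)^2\Big]\ge\mathbb E\Big[\Big(1-\sum_{k\le K}f_k\Big)\sum_{k\le K}w_k^2f_k\Big]>0.$$
So $\Pi_2f_1,\dots,\Pi_2f_K$ are linearly independent. They do not depend on $\rho$, and (A.3) gives $\Sigma\succeq cI_K$. ∎

### B.2 Preliminary lemmas

Throughout this subsection $\varphi$ is smooth and even, and $F=S(\varphi)$. We assume
$$\|\varphi\|_*:=\sum_{r=0}^3\|\nabla^r\varphi\|_6\le L.$$
Constants written $C_L$ depend only on $L$.

**Lemma B.1.** *The vectors $V_i=\sum_j\rho_{ij}\nabla\varphi(Z_j)$ satisfy*
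$$\sum_i\|V_i\|_6^2\le C_L\operatorname{Tr}(\rho^3),\qquad \max_i\|V_i\|_6\le C_L\|\rho\|.$$

*Proof.* Since $\nabla\varphi$ is odd, $\mathbb EV_i=0$. Applying the Poincaré inequality twice gives
$$\|V_i\|_6\le C\big(|\mathbb EDV_i|+\|D^2V_i\|_6\big).$$
Here $\mathbb EDV_i=(\sum_j\rho_{ij}h_j)\otimes\mathbb E\nabla^2\varphi$, whose squared norm is at most $L^2(\rho^3)_{ii}$. Moreover,
$$|D^2V_i|^2=\sum_{j,l}\rho_{ij}\rho_{il}\rho_{jl}^2\,\langle\nabla^3\varphi(Z_j),\nabla^3\varphi(Z_l)\rangle.$$
Take $L^3$ norms and use $2|\rho_{ij}\rho_{il}|\le\rho_{ij}^2+\rho_{il}^2$. This gives
$$\|V_i\|_6^2\le C_L\Big((\rho^3)_{ii}+\sum_j\rho_{ij}^2(\rho^2)_{jj}\Big).$$
The Cauchy–Schwarz inequality gives $((\rho^2)_{jj})^2\le\rho_{jj}(\rho^3)_{jj}=(\rho^3)_{jj}$. Summing over $i$ therefore proves the first claim. The second follows from $(\rho^3)_{ii}\le\|\rho\|^2$ and $(\rho^2)_{jj}\le\|\rho\|$. ∎

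**Lemma B.2.** *Let $g^1,\dots,g^4$ each have the law of $g$, with any joint law. Then*
$$\big\|D^2F(g^1)[DF(g^2),DF(g^3)]\big\|_2\le C_L\kappa,\tag{B.4}$$
$$\mathbb E|D^2F(g^1)DF(g^2)|^2+\mathbb E\big|D^3F(g^1)[DF(g^2),DF(g^3),DF(g^4)]\big|\le C_L\kappa^{4/3}.\tag{B.5}$$

*Proof.* We have $D^rF=s^{-1}\sum_ih_i^{\otimes r}\otimes\nabla^r\varphi(Z_i)$. Let a superscript indicate the array at which a quantity is evaluated. The three expressions in the lemma are, in order,
$$\frac1{s^3}\sum_i\nabla^2\varphi(Z_i^1)[V_i^2,V_i^3],\qquad \frac1{s^2}\sum_ih_i\otimes\nabla^2\varphi(Z_i^1)V_i^2,\qquad \frac1{s^4}\sum_i\nabla^3\varphi(Z_i^1)[V_i^2,V_i^3,V_i^4].$$
Hölder's inequality and Lemma B.1 give (B.4).

For the second expression, use $|\sum_ih_i\otimes u_i|^2\le\|\rho\|\sum_i|u_i|^2$. For the third, bound one factor by $\max_i\|V_i\|_6$. Each term in (B.5) is then at most $C_L\|\rho\|\operatorname{Tr}(\rho^3)/s^4$. By (2), this is at most $C_L\kappa^{4/3}$. ∎

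**Lemma B.3.** *We have $|\mathbb EF^3|\le C_L\kappa$. If $\operatorname{Var}F=1$ and $w=d_W(F,N)$, then*
$$w\le C_L\kappa,\qquad |\mathbb EF^3|\le C_L\min\{w+\kappa^{4/3},\ w^{1/3}\}.$$

*Proof.* Let $\zeta\in C^2$ have a second derivative of polynomial growth. Let $g',g'',g'''$ be independent copies of $g$. Put $g_r=rg+\sqrt{1-r^2}g'$ and $U_r=\langle DF(g),DF(g_r)\rangle$. By (A.1),
$$\mathbb E[F\zeta(F)]=\int_0^1\mathbb E[\zeta'(F)U_r]\,dr,\qquad \operatorname{Var}F=\int_0^1\mathbb EU_r\,dr.$$
Apply (A.1) again to $\operatorname{Cov}(\zeta'(F),U_r)$, with $\omega=(g,g')$. Only derivatives in $g$ contribute, and we obtain
$$\mathbb E[F\zeta(F)]-\operatorname{Var}(F)\,\mathbb E\zeta'(F)=\mathbb E[\zeta''(F)\Theta],\tag{B.6}$$
where
$$\Theta=\int_0^1\!\!\int_0^1\Big(D^2F(\tilde g)[DF(g),DF(\tilde g_r)]+rD^2F(\tilde g_r)[DF(g),DF(\tilde g)]\Big)\,dr\,du.$$
Here $(\tilde g,\tilde g')=u(g,g')+\sqrt{1-u^2}(g'',g''')$ and $\tilde g_r=r\tilde g+\sqrt{1-r^2}\tilde g'$.

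By (B.4), $\|\Theta\|_2\le C_L\kappa$. The choice $\zeta(x)=x^2$ gives $\mathbb EF^3=2\mathbb E\Theta$, which proves the first claim. From now on let $\operatorname{Var}F=1$. Stein's bound and (B.6) give $w\le C_L\kappa$.

Each term in the integrand of $\Theta$ has the form $D^2F(g^1)[DF(g^2),DF(g^3)]$. Each $g^a$ is a linear combination of $g,g',g'',g'''$ whose squared coefficients sum to one. Let $\alpha_a$ be the coefficient of $g$. The derivative of this term with respect to $g$, in a direction $y$, is
$$\alpha_1D^3F(g^1)[DF(g^2),DF(g^3),y]+\alpha_2\langle D^2F(g^2)y,D^2F(g^1)DF(g^3)\rangle+\alpha_3\langle D^2F(g^3)y,D^2F(g^1)DF(g^2)\rangle.$$
In a third application of (A.1), we have $y=DF(g)$, and the $g^a$ are replaced by other arrays with the law of $g$. Hence (B.5) gives, for $\zeta\in C^3$,
$$|\operatorname{Cov}(\zeta''(F),\Theta)|\le C_L\kappa^{4/3}\sup|\zeta'''|.$$
With $\zeta(x)=e^{-x^2/2}$, identity (B.6) becomes
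$$\mathbb E[2Fe^{-F^2/2}]=\tfrac12\,\mathbb EF^3\,\mathbb E\zeta''(F)+O(\kappa^{4/3}).$$
The left side is $O(w)$, because $2xe^{-x^2/2}$ is odd and Lipschitz. Also $\mathbb E\zeta''(F)=-2^{-3/2}+O(w)$ and $|\mathbb EF^3|\le C_L$. Therefore $|\mathbb EF^3|\le C_L(w+\kappa^{4/3})$.

Finally, $\zeta(x)=x^3$ gives $\mathbb EF^4=3+6\mathbb E[F\Theta]\le C_L$. Clipping $x^3$ to $[-M^3,M^3]$ produces an odd function with Lipschitz constant $3M^2$. Thus $|\mathbb EF^3|\le3M^2w+C_L/M$ for every $M>0$. Optimizing over $M$ completes the proof. ∎

**Lemma B.4.** *There are an absolute constant $K_0$ and a fixed linear combination $\varphi_0$ of $f_1,\dots,f_{K_0}$ such that $\mathbb ES(\varphi_0)^3\ge\kappa$ for all $n$ and $\rho$.*

*Proof.* For $m\ge1$, put
$$P_m=2z_{m+1}^2-z_{m+2}^2-z_{m+3}^2,\qquad Q_m=Q-\sum_{t=m+1}^{m+3}\frac{z_t^2}{t^2},\qquad \varphi_m=\frac{P_m}Q,\qquad\psi_m=\frac{P_m}{Q_m}.$$
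The function $\varphi_m$ is a linear combination of $f_{m+1},f_{m+2},f_{m+3}$.

Let $\Omega=\operatorname{diag}(1/Q_m(Z_i))_{i\le n}$, and let $\xi_a=(Z_{i,m+a})_{i\le n}$ for $a=1,2,3$. The $\xi_a$ are independent $\mathcal N(0,\rho)$ vectors, independent of $\Omega$, and
$$sS(\psi_m)=2\xi_1'\Omega\xi_1-\xi_2'\Omega\xi_2-\xi_3'\Omega\xi_3.$$
Given $\Omega$, this variable has mean zero. Its conditional third moment is therefore its conditional third cumulant, which equals $8(2^3-1-1)\operatorname{Tr}[(\rho^{1/2}\Omega\rho^{1/2})^3]$.

The map $A\mapsto\operatorname{Tr}(A^3)$ is convex on positive semidefinite matrices. Moreover, $\mathbb E\Omega=\mathbb E[1/Q_m]I_n$ and $\mathbb E[1/Q_m]\ge1/\mathbb EQ=6/\pi^2$. Jensen's inequality gives
$$\mathbb ES(\psi_m)^3\ge48(6/\pi^2)^3\kappa\ge10\kappa.$$

For each $J$, the variable $Q_m$ dominates $(J+3)^{-2}$ times a $\chi^2_J$ variable. Hence every Sobolev norm of $P_m$, $1/Q$, $1/Q_m$ and $m^2(Q-Q_m)$ is bounded uniformly in $m$. Since $\psi_m-\varphi_m=P_m(Q-Q_m)/(QQ_m)$, the Leibniz rule and Hölder's inequality give, with absolute constants,
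$$\|\varphi_m\|_*+\|\psi_m\|_*\le C,\qquad \|\varphi_m-\psi_m\|_*\le Cm^{-2}.$$
By homogeneity and polarization, the first claim of Lemma B.3 yields
$$|\mathbb E[S(\chi_1)S(\chi_2)S(\chi_3)]|\le C\kappa\|\chi_1\|_*\|\chi_2\|_*\|\chi_3\|_*$$
for smooth even $\chi_1,\chi_2,\chi_3$. Consequently $\mathbb ES(\varphi_m)^3\ge(10-Cm^{-2})\kappa$, with $C$ absolute. Fix $m$ with $Cm^{-2}\le9$, and take $\varphi_0=\varphi_m$ and $K_0=m+3$. ∎

### B.3 Proof of Theorem 2.1

Let $|a|=1$. By Proposition 2.1(4), the variable $a'\Sigma^{-1/2}(S(f_k))_{k\le K}$ equals some $S(\varphi)$ with variance one and $\|\varphi\|_*\le C$. Lemma B.3 and Proposition 2.1(2) give $\Delta_K\le C(\kappa+s/n+b)$. Part 1 follows from (2).

Now let $K\ge K_0$, and let $F$ be $S(\varphi_0)$ divided by its standard deviation. That standard deviation lies between two positive absolute constants, so Lemma B.4 gives $\mathbb EF^3\ge c\kappa$. With $w=d_W(F,N)$, Lemma B.3 yields
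$$c\kappa\le C\min\{w+\kappa^{4/3},\ w^{1/3}\}.$$
If $\kappa$ is below a small constant $\kappa_0$, the first bound gives $w\ge c\kappa$. Otherwise the second gives $w\ge c\kappa_0^2\kappa$.

The variable $F$ corresponds to a unit vector $a$ as above, so
$$\Delta_K\ge c\kappa-C(s/n+b).$$
The variable $Y_1/\Sigma_{11}^{1/2}$ is also one of the projections defining $\Delta_K$, and $\Sigma_{11}\le1$. Hence
$$\Delta_K\ge|\mathbb EY_1|\ge cs/n-Cb.$$
These two inequalities give $\kappa\le C(\Delta_K+b)$, which is part 2.

By (2), condition (4) is equivalent to $\kappa\to0$. Sufficiency in part 3 follows from part 1 and the Cramér–Wold device. Conversely, suppose (3) holds for some $K\ge K_0$. The vector $\Sigma^{-1/2}Y$ is bounded in $L^2$, so it also converges in Wasserstein-1 distance on $\mathbb R^K$. Thus $\Delta_K\to0$, and part 2 gives $\kappa\to0$. ∎

### B.4 Proof of Proposition 2.2

The increments have the same law as $\rho^{1/2}(\varepsilon_t+\sqrt2(\varepsilon'_t-\varepsilon'_{t-1}))$, where $\varepsilon'$ is an independent copy of $\varepsilon$. The covariance matrix of a demeaned standard random walk has nonzero eigenvalues $\sigma_k^2=[2\sin(\pi k/(2T))]^{-2}$, $k<T$; see [10] or [5].

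Hence the nonzero spectrum of $\hat R$ has the law of that of $\sum_i[f^T_{kl}(Z_i)]_{k,l}$, where
$$f^T_{kl}(z)=\frac{\sqrt{d_kd_l}\,z_kz_l}{\sum_td_tz_t^2},\qquad d_k=\frac{\pi^2(\sigma_k^2+2)}{T^2}\,1_{k<T}.$$
Put $\mu_k^T=\mathbb Ef^T_{kk}$. Since $0\le\sin^{-2}x-x^{-2}\le1$ on $(0,\pi/2]$,
$$2\pi^2T^{-2}\le d_k-k^{-2}\le CT^{-2}\qquad(k<T).$$
In particular $\mu_k^T\to\mu_k$. The analogue of (A.2) shows that $\mu_k^T$ is nonincreasing in $k$.

We also have $\sum_td_tz_t^2\ge Q+\xi$, where
$$\xi=\frac{2\pi^2}{T^2}\sum_{t<T}z_t^2-\sum_{t\ge T}\frac{z_t^2}{t^2}.$$
This variable has mean at least $(\pi^2-2)/T$ and fourth central moment $O(T^{-6})$. Thus $\mathbb P(\xi<1/T)=O(T^{-2})$, and for large $T$,
$$\mu_1^T\le\mathbb E\frac{z_1^2}{Q+1/T}+O(T^{-2})\le\mu_1-\frac cT.$$

The bounds (A.3) and (B.2) apply to the functions $f^T_{kl}$, and $\mu_1^T-\mu_2^T$ is bounded away from zero. Together with Weyl's inequality, they give
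$$\operatorname{Var}Y_1\le1,\qquad \mathbb EY_1\le-cb+Cs/n=-cb+\frac C{Tb}.$$
Along a subsequence on which $b$ is bounded below, $\mathbb EY_1$ is eventually negative and bounded away from zero. Since the variance is bounded, convergence of $Y_1/\Sigma_{11}^{1/2}$ to $N$ would force $\mathbb EY_1\to0$. This is a contradiction. ∎

## Appendix C Proofs for Section 3

### C.1 Proof of Theorem 3.1

Put $u_{q,n}=\tau_{q,n}-\tau_q$. Entrywise convergence and boundedness imply weak convergence, so $|u_{q,n}|^2\to\gamma_q$. We first show that
$$|u_{q,n}\otimes_ru_{q,n}|\to0,\qquad1\le r<q.\tag{C.1}$$

Define $A_r:(\ell^2)^{\otimes r}\to\mathbb R^n$ by $(A_rx)_i=\langle h_i^{\otimes r},x\rangle$. Viewed as an operator from $(\ell^2)^{\otimes r}$ to $(\ell^2)^{\otimes(q-r)}$, the tensor $\tau_{q,n}$ equals $s^{-1}A_{q-r}^*A_r$.

Schur's inequality for the entrywise product states that $\|M\circ M'\|\le\|M\|$ when $M,M'$ are positive semidefinite and the diagonal entries of $M'$ are at most one. It gives $\|A_r\|^2=\|\rho^{\circ r}\|\le\|\rho\|\le s$.

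Let $P_J$ project $\ell^2$ on its first $J$ coordinates, and put $\rho_J=[\langle P_Jh_i,h_l\rangle]_{i,l}$. Then
$$A_r(I-P_J^{\otimes r})A_r^*=\rho^{\circ r}-\rho_J^{\circ r}=(\rho-\rho_J)\circ\sum_{a=0}^{r-1}\rho^{\circ a}\circ\rho_J^{\circ(r-1-a)}.$$
By Schur's inequality, its norm is at most $r\|\rho-\rho_J\|\le rs/\sqrt J$. It follows that $\tau_{q,n}-P_J^{\otimes q}\tau_{q,n}$ has operator norm at most $2\sqrt q\,J^{-1/4}$, uniformly in $n$.

For fixed $J$, we have $P_J^{\otimes q}\tau_{q,n}\to P_J^{\otimes q}\tau_q$. Also $P_J^{\otimes q}\tau_q\to\tau_q$ in norm as $J\to\infty$. Hence $u_{q,n}\to0$ in operator norm. Since $|u\otimes_ru|\le\|u\|\,|u|$, this proves (C.1).

Contractions of tensor products factor, so (C.1) also holds for the kernels $u_{q,n}\otimes c_q(f_{kl})$. Apply the Nualart–Peccati and Peccati–Tudor theorems to finitely many of the integrals $I_q(u_{q,n}\otimes c_q(f_{kl}))$, together with finitely many $g_{jt}$. They converge jointly to a Gaussian vector. By orthogonality of different chaoses, the limits of the integrals are independent of the $g_{jt}$.

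Each $I_q(\tau_q\otimes c_q(f_{kl}))$ does not depend on $n$, and is an $L^2$ limit of polynomials in finitely many $g_{jt}$. It may therefore be included in the joint convergence. The tails of the series (5) are uniformly small in $L^2$, because $|\tau_{q,n}|\le1$. Thus the finite-dimensional distributions of $\mathbf S$ converge to those of $\mathcal S$.

Finally, $\mathbb ES(f_{kl})^2\le\mathbb Ef_{kl}^2$, and these bounds are summable. So $\mathbf S\to\mathcal S$ in law as Hilbert–Schmidt operators. If $\beta=0$, the theorem follows from Proposition 2.1(2). If $\beta>0$, it follows from Proposition 2.1(1) and the continuity of $\lambda_k$. ∎

### C.2 Proof of Corollary 3.1

Put $M_n=\max_i(\rho^2)_{ii}$, and suppose $M_n=o(s)$. Since $s^2\le nM_n$, we have $\beta=0$. Also $\theta_jh_{ij}^2\le(\rho^2)_{ii}$ and $\sum_ih_{ij}^2=\theta_j$. Hence $\sum_ih_{ij}^4\le M_n$ for all $j$.

By Hölder's inequality and $|h_{ij}|\le1$, every entry of $\tau_{q,n}$ with $q\ge4$ is at most $M_n/s$ in absolute value. So $\tau_q=0$ for $q\ge4$, while $\tau_2=\operatorname{diag}(\vartheta_j)$. Theorem 3.1 and (B.3) give the stated limit.

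Its fourth cumulant is $48\sum_j\vartheta_j^4\sum_ta_{kt}^4$, and $a_{kk}>0$. If (4) fails, some subsequence satisfies Assumption 3.1 with $\vartheta_1>0$, and its limit is not normal. Sufficiency of (4) follows from Theorem 2.1.

For part 2, convergence to $N$ and boundedness in $L^2$ give $\mathbb EY_1\to0$. Proposition 2.1(3) then gives $s=o(n)$. Hence $M_n=O(s^2/n)=o(s)$, and part 1 applies. ∎

## Appendix D Proofs for Section 4

### D.1 Continuity of the limit law

**Lemma D.1.** *Under Assumption 3.1, $\mathcal S_{11}$ has no atoms.*

*Proof.* If $\theta_1/s\to0$, then $\mathcal S_{11}$ is a nondegenerate normal variable, by Lemma B.3 and Proposition 2.1(4). So suppose $\theta_1/s\to\vartheta_1>0$.

Fix $t\ge2$, and regard $F=S(f_1)$ as a function of $x=g_{1t}$ with the other coordinates fixed. Write $Z_{i,t}=Z^0_{i,t}+h_{i1}x$, $w_i=t^{-2}Z_{i,t}^2$ and $Q_i^-=Q(Z_i)-w_i$. Differentiation gives
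$$-\partial_x^2F=\frac{2\theta_1}{st^2}\sum_iv_{i1}^2Z_{i,1}^2\Big(\frac1{Q(Z_i)^2}-\frac{4w_i}{Q(Z_i)^3}\Big).$$
The expression in parentheses is at least $(Q_i^-)^{-2}-6w_i(Q_i^-)^{-3}$. For $M\ge1$ and $|x|\le M$, we therefore have $-\partial_x^2F\ge2\theta_1(A_1-A_2)/(st^2)$, where
$$A_1=\sum_iv_{i1}^2\frac{Z_{i,1}^2}{(Q_i^-)^2},\qquad A_2=\frac6{t^2}\sum_iv_{i1}^2\frac{Z_{i,1}^2(|Z_{i,t}^0|+M)^2}{(Q_i^-)^3}.$$
Neither variable depends on $x$. Since $\sum_iv_{i1}^2=1$, Jensen's inequality gives $\mathbb EA_1^{-1/4}\le C$. Hölder's inequality gives $\mathbb EA_2\le CM^2/t^2$. Both constants are independent of $t$.

Given $\eta>0$, choose $M$, then $a>0$, then $t$, so that each of the events $\{|x|>M\}$, $\{A_1<2a\}$ and $\{A_2>a\}$ has probability below $\eta$. Outside the last two events, and for large $n$, we have $\partial_x^2F\le-\vartheta_1a/t^2$ on $[-M,M]$.

For such a function, $\{x\in[-M,M]:|F-y|\le\delta\}$ has length at most $C'\sqrt\delta$, where $C'$ depends only on $\vartheta_1a/t^2$. Thus $\mathbb P(|F-y|\le\delta)\le3\eta+C'\sqrt\delta$ for every $y$. Let $n\to\infty$, then $\delta\to0$, and then $\eta\to0$. ∎

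### D.2 Proof of Theorem 4.1

*Part 1.* It suffices to argue along subsequences satisfying Assumption 3.1. Let $\mathcal Y$ be the limit of $Y_1$ given by Theorem 3.1.

Apply the coupling of Appendix B.1 to each block, using a single Brownian motion. The resulting operators $\mathcal R^{(1)},\dots,\mathcal R^{(m)}$ depend on disjoint increments, so they are independent copies of $\mathcal R$.

The variables $\xi_a=(\lambda_1(\mathcal R^{(a)})-n\mu_1)/s$ have second moments at most one and converge in law to $\mathcal Y$. Moreover,
$$\mathbb E\big|(\hat\lambda^{(a)}-n\mu_1)/s-\xi_a\big|\le Cn/(\ell s)\le C\sqrt n/\ell\to0.$$
By Chebyshev's inequality, the empirical law of the variables $(\hat\lambda^{(a)}-n\mu_1)/s$ converges weakly in probability to the law of $\mathcal Y$. Their mean converges in probability to $\mathbb E\mathcal Y$.

Let $[q_-,q_+]$ be the set of $\alpha$-quantiles of $\mathcal Y$. For each $\eta>0$, with probability tending to one,
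$$q_--\mathbb E\mathcal Y-\eta\le(\hat q_\alpha-\bar\lambda)/s\le q_+-\mathbb E\mathcal Y+\eta.$$
The test rejects when $Y_1$ is below the middle term.

If $\beta=0$, then $\mathbb E\mathcal Y=0$, and $\mathcal Y$ has no atoms by Lemma D.1. The rejection probability therefore tends to $\alpha$. If $\beta>0$, Proposition 2.1(3) gives $\mathbb E\mathcal Y\ge c\beta>0$. Taking $\eta<\mathbb E\mathcal Y$ bounds the upper limit of the rejection probability by $\mathbb P(\mathcal Y<q_+)\le\alpha$.

*Part 2.* Let $\tilde X$ be the demeaned $n\times\ell$ data matrix of one block. The squared norm of each row stochastically dominates $c_0\chi^2_{\ell-1}$. Let $\nu$ count the rows with squared norm below $c_0(\ell-1)/2$. Then $\mathbb E\nu\le8n/(\ell-1)$.

Each normalized row contributes a rank-one matrix of norm one, so
$$\hat\lambda^{(a)}\le\nu+\frac{2\|\tilde X\|^2}{c_0(\ell-1)}.$$
Adding a suitable independent centered Gaussian matrix to $\tilde X$ produces a matrix with independent $\mathcal N(0,C_0)$ entries. Jensen's inequality then gives $\mathbb E\|\tilde X\|^2=O(n+\ell)$.

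Hence $\mathbb E\bar\lambda/n=O(1/\ell+1/n)\to0$. The same argument applied to the whole sample gives $\mathbb E\hat\lambda_1/n\to0$. Since $\hat q_\alpha\ge0$ and $\mu_1>0$, inequality (6) holds with probability tending to one. ∎
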